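# Optimal Sensitivity of Legged Balance Control to Uncertainties of Unknown Size

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear balance feedback keeps the center of pressure tracking error proportional to the sensor and actuator uncertainties, without knowing how large they are. We determine the smallest factor of proportionality that any deterministic control law can guarantee, nonlinear and adaptive laws included, for the sampled linear pendulum model along one axis with a noisy capture point estimate. The design of Villa, Englsberger and Wieber, which gives 9 cm of error per centimeter of uncertainty for the robot Toro, turns out to be exactly optimal at their 216 ms sampling threshold. It is suboptimal at every shorter period, where the optimum decreases to $1+2\mathrm e\approx6.44$ cm and is attained by an explicit linear filter. We also obtain the sharp rate at which the advantage of nonlinear control vanishes when the size of the uncertainties is known only within a growing factor. For uncertainties of entirely unknown size, linear feedback remains optimal with any set of linear sensors.

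## I. Introduction

A legged robot can be trusted outside the laboratory only if its Center of Pressure (CoP) stays inside the support polygon despite imperfect sensors and actuators. Every centimeter of the polygon spent on correcting errors is lost to the motion planner. Designers therefore need to know which part of this loss a better control law could recover, and which part calls for better hardware.

Villa, Englsberger and Wieber [1] computed this loss for a static linear feedback of the Capture Point (CP). With estimation and actuation errors spanning 1 cm each, their best gain gives a CoP error spanning 9 cm, at every sampling period up to 216 ms. This guarantee is proportional: if the errors are ten times smaller than expected, so is the CoP error, with no retuning. Since error bounds are rarely known precisely, we ask how far a guarantee of this kind can be improved by an arbitrary control law.

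For linear laws, this is a problem of $\ell^1$ optimal control [2], [3], in which time-varying gains bring no improvement [4]. The closest earlier work on nonlinear laws is that of Dahleh and Shamma [5], who showed by duality and linearization that they bring no improvement in certain cases. In general, however, they can do strictly better [6]. They can be designed with set-valued observers when the bounds are known [7]. They can also estimate unknown bounds online [8], and an exact adaptive optimum was found recently for an unknown pole with exact measurements [9]. It is thus plausible that a law which learns the size of the errors would outperform linear balance feedback.

We prove that it cannot, for deterministic laws acting on the one-axis model of [1], and we give the optimum in closed form for every sampling period. The threshold found in [1] is exactly the shortest period at which a static gain is optimal among all laws. We then suppose that the size of the errors is known within a factor $\Lambda$. Nonlinear laws are strictly better in this case, and we characterize their optimum. As $\Lambda$ grows, their advantage decays as an explicit power of $\Lambda$, except at a sequence of critical sampling periods, where it decays as $1/\ln\Lambda$. The threshold of [1] is the longest of these periods.

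Section II states the model, and Section III proposes a linear law. Section IV characterizes what arbitrary laws can achieve, which leads to the matching lower bound in Section V. Sampling periods are discussed in Section VI, partial knowledge of the uncertainties in Section VII, and other sensors in Section VIII. Section IX gives values for Toro, and Section X concludes.

## II. Balance Model

Consider one horizontal coordinate $c$ of the Center of Mass (CoM), with the linear pendulum dynamics of natural frequency $\omega$ used in [1]. The CP is $\xi=c+\dot c/\omega$. With a CoP held constant over each sampling period $\tau$, the CP and CoP tracking errors satisfy

$$\tilde\xi_{t+1}=a\tilde\xi_t-b\tilde p_t,\qquad \tilde p_t=u_t+w_t,\qquad y_t=\tilde\xi_t+e_t,\tag{1}$$

where $a=\mathrm e^{\omega\tau}$, $b=a-1$ and $\tilde\xi_0=0$. Here $u$ is the commanded correction and $y$ is the measurement. The estimation error $e$ and the model and actuation error $w$ are denoted $\hat\xi$ and $\hat n$ in [1]. The CoM follows the CP through a stable filter, so its error is bounded whenever $\tilde\xi$ is.

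Fix nominal sizes $E,W>0$. The *level* of an uncertainty $d=(e,w)$ is

$$\|d\|=\sup_{t\ge0}\max\left(|e_t|/E,\ |w_t|/W\right).\tag{2}$$

A *control law* is any sequence of maps $u_t=u_t(y_0,\dots,y_t)$, with no restriction on regularity or memory. Let $P(\ell)$ be half the span of the values taken by $\tilde p_t$, over all times and all $\|d\|\le\ell$. We set $P(\ell)=\infty$ if one of these uncertainties makes $\tilde\xi$ unbounded. The optimal sensitivities, for a level that is unknown or known within a factor $\Lambda\ge1$, are

$$\gamma^*=\inf_{\text{laws}}\ \sup_{\ell>0}\frac{P(\ell)}{\ell},\qquad \gamma(\Lambda)=\inf_{\text{laws}}\ \sup_{1\le\ell\le\Lambda}\frac{P(\ell)}{\ell}\le\gamma^*.\tag{3}$$

By rescaling, every range $[\ell_0,\Lambda\ell_0]$ gives the same $\gamma(\Lambda)$.

For a linear law, $P(\ell)/\ell$ is the span of the CoP error produced by uncertainties of spans $E$ and $W$. It is shown in [1] that, for $\tau\le\bar\tau$, the best static feedback $u_t=ky_t$ has the following gain and sensitivity:

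$$k^*=1+\sqrt{\frac{E+W}{2E}},\qquad \gamma_s=\left(\sqrt E+\sqrt{2(E+W)}\right)^2,\qquad\text{where } \mathrm e^{\omega\bar\tau}=\frac{k^*}{k^*-1}.\tag{4}$$

Throughout, we write $D=E+W$ and $C=E-W$, so that $|C|<D$. For integers $g\ge1$, we define

$$\kappa_g=Da^g+C,\qquad \nu^*=\min_{g\ge1}\frac{\kappa_g}{g}.\tag{5}$$

## III. Linear Feedback with Memory

Choose a memory length $h\ge1$ and compute $u_t$ from

$$\sum_{i=0}^{h-1}(h-i)\,a^iu_{t-i}=\frac ab\sum_{i=0}^{h-1}a^iy_{t-i},\tag{6}$$

all signals being zero at negative times. For $h=1$, this is the static gain $k=a/b$.

Let $q$ denote $a$ times the unit delay, and write (6) as $R(q)u=(a/b)S(q)y$. These polynomials satisfy $(1-q)R+qS=h$ and $(1-q)S=1-q^h$. The dynamics (1) reads $(1-q)\tilde\xi=-(b/a)\,q(u+w)$, so the closed loop is

$$hu=\frac ab(1-q^h)e-qSw,\qquad h\tilde\xi=-qSe-\frac ba\,qRw.\tag{7}$$

All impulse responses are finite, and $\tilde\xi$ is therefore bounded. Summing the absolute values of the coefficients gives $|u_t|\le(a/b)(\kappa_h/h)\|d\|$. With the best $h$, we obtain

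$$\gamma^*\le W+\frac ab\,\nu^*.\tag{8}$$

## IV. From Measurements to Tracking Error

Let $\alpha_t=a^{-t}-a^{-t-1}=ba^{-t-1}$, so that $a^{-t}\tilde\xi_t=-\sum_{i<t}\alpha_i\tilde p_i$. Removing the known effect of past commands from the measurements leaves the *record*

$$z_t=a^{-t}y_t+\sum_{i<t}\alpha_iu_i=a^{-t}e_t-\sum_{i<t}\alpha_iw_i.\tag{9}$$

The record doesn't depend on the law, and laws can be described equivalently as maps $u_t(z_0,\dots,z_t)$. It converges to $z_\infty=-\sum_t\alpha_tw_t$. If $\tilde\xi$ is bounded, then

$$\sum_{t\ge0}\alpha_tu_t=z_\infty.\tag{10}$$

Conversely, if (10) holds and $u$ is bounded, then $\tilde\xi_t=a^t\sum_{i\ge t}\alpha_i\tilde p_i$ is bounded.

A finite or infinite record can be produced by an uncertainty of level at most $\ell$ if and only if, for all its indices,

$$|z_j|\le\ell\,(W+Ca^{-j}),\qquad |z_j-z_i|\le\ell\,(Da^{-i}+Ca^{-j})\quad(i<j).\tag{11}$$

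Necessity is the triangle inequality in (9). For sufficiency, use McShane's extension formula [10]:

$$\eta_t=\min\Big\{\ell W(1-a^{-t}),\ \inf_j\big(z_j+\ell Ea^{-j}+\ell W|a^{-t}-a^{-j}|\big)\Big\}.$$

By (11), $\eta_0=0$ and $|z_t-\eta_t|\le\ell Ea^{-t}$. By construction, $|\eta_{t+1}-\eta_t|\le\ell W\alpha_t$. We can thus take $w_t=(\eta_t-\eta_{t+1})/\alpha_t$ and $e_t=a^t(z_t-\eta_t)$.

The difficult records are those that reveal their level late. We call *scenario* a pair of sequences $(x,m)$ such that $x_j=0$ for $j\le0$, $1\le m_1\le m_2\le\dots\le\Lambda$, and

$$|x_j-x_i|\le m_j(Da^{-i}+Ca^{-j})=\kappa_{j-i}\,\mu_j\qquad(0\le i<j),\tag{12}$$

where $\mu_j=m_ja^{-j}$. For $j\ge1$, this inequality then holds for negative $i$ as well. The sequence $x_j$ has a limit $x_\infty$, and we define

$$\nu(\Lambda)=\sup_{\text{scenarios}}\frac{x_\infty}{\Sigma},\qquad \Sigma=\sum_{j\ge1}\mu_j.\tag{13}$$

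This is finite, since $x_\infty\le D\Lambda$ and $\Sigma\ge1/b$.

*Every scenario constrains every law.* Consider a law with $P(\ell)\le\gamma\ell$ on $[1,\Lambda]$. Choose an integer $t_0$ with $Da^{-t_0}\le W$, and consider the two records $z^\pm_t=\pm a^{-t_0}x_{t-t_0}$. By (11), both can be produced at level $\Lambda$, so the corresponding commands $u^\pm$ satisfy (10). These commands coincide up to time $t_0$.

Up to time $t_0+j$, both records can also be produced at level $m_j$, and we remain free to choose $w_{t_0+j}=\pm m_jW$. Hence

$$u^+_{t_0+j}-u^-_{t_0+j}+2m_jW\le2P(m_j)\le2\gamma m_j.$$

Subtracting the two instances of (10) gives $x_\infty\le(b/a)(\gamma-W)\Sigma$. Therefore $\gamma\ge W+G$, where $G=(a/b)\nu(\Lambda)$.

*There is no other constraint.* Consider the infinite records that can be produced at level $\Lambda$. Let $\ell_t(z)$ be the smallest $\ell\ge1$ for which (11) holds up to time $t$. Set $z_{-1}=0$. Since $W\le Da$, the second inequality in (11) also holds for $i=-1$.

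If two records $z,z'$ agree up to a time $t\ge-1$, then

$$x_j=\tfrac12a^t(z_{t+j}-z'_{t+j}),\qquad m_j=\tfrac12\big(\ell_{t+j}(z)+\ell_{t+j}(z')\big)\qquad(j\ge1)$$

define a scenario. Let $I_t(z)$ be the closed interval with center $z_\infty$ and radius $G\sum_{i>t}\alpha_i\ell_i(z)$. Applying (13) to $(\pm x,m)$ shows that $I_t(z)$ and $I_t(z')$ meet. The intervals of all records that extend the observed $z_0,\dots,z_t$ thus have a non-empty intersection $\mathcal J_t$. The interval $\mathcal J_{-1}$ is symmetric, so it contains $U_{-1}=0$.

At time $t$, let $U_t$ be the point of $\mathcal J_t$ closest to $U_{t-1}$, and apply $u_t=(U_t-U_{t-1})/\alpha_t$. Since $U_{t-1}\in\mathcal J_{t-1}$, it lies within $G\alpha_t\ell_t(z)$ of every interval defining $\mathcal J_t$. On the real line, it then lies within the same distance of their intersection. Hence $|u_t|\le G\ell_t(z)$.

Moreover, $U_t\in I_t(z)$ converges to $z_\infty$, which is (10). This law therefore satisfies $P(\ell)\le(W+G)\ell$ on $[1,\Lambda]$.

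**Result 1.** *For the model (1) and every $\Lambda\ge1$, the optimal sensitivity is attained, and*

$$\gamma(\Lambda)=W+\frac ab\,\nu(\Lambda).\tag{14}$$

## V. Tracking Error due to an Unknown Level

We now construct scenarios from their increments. Take a positive sequence $(\delta_j)_{j\in\mathbb Z}$ with $\delta_{j-1}\le a\delta_j$, and let

$$\Delta_j^g=\sum_{i=0}^{g-1}\delta_{j-i},\qquad \bar\mu_j=\sup_{g\ge1}\frac{\Delta_j^g}{\kappa_g}.\tag{15}$$

Since $\Delta^g_j\le\delta_j(a^g-1)/b$ and $\kappa_g\ge D(a^g-1)$, we have $\delta_j/\kappa_1\le\bar\mu_j\le\delta_j/(bD)$. We also have $\bar\mu_{j-1}\le a\bar\mu_j$.

Given $N\ge1$, set $x_j=\delta_1+\dots+\delta_j$ and $m_j=a^j\bar\mu_j$ for $1\le j\le N$. For $j>N$, set $x_j=x_N$ and $m_j=2m_N$. The sequence $m$ is nondecreasing. Inequality (12) holds by definition for $j\le N$, and trivially for $i\ge N$. For $i<N<j$, it follows from

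$$Da^{-i}+Ca^{-N}\le2(Da^{-i}+Ca^{-j}),$$

which holds for either sign of $C$ because $|C|<D$. Dividing $x$ and $m$ by $m_1$ gives a scenario, so

$$\nu(\Lambda)\ge\frac{\sum_{j=1}^N\delta_j}{\sum_{j=1}^N\bar\mu_j+2\bar\mu_N/b}\qquad\text{if }\ \Lambda\ge2a^{N-1}\frac{\bar\mu_N}{\bar\mu_1}.\tag{16}$$

The simplest choice is $\delta_j=1$, for which $\bar\mu_j=1/\nu^*$. The level $m_j$ then grows exactly as fast as the pendulum diverges. For $\Lambda\ge2$, take $N=1+\lfloor\log_a(\Lambda/2)\rfloor$. Since $b\ge\ln a$, we have $Nb\ge\ln(\Lambda/2)$, and therefore

$$\nu(\Lambda)\ge\nu^*\,\frac{\ln(\Lambda/2)}{\ln(\Lambda/2)+2}.\tag{17}$$

Letting $\Lambda\to\infty$ in (14) gives the reverse of inequality (8).

**Result 2.** *For the model (1), the optimal sensitivity over all control laws is*

$$\boxed{\ \gamma^*=W+\frac{1}{1-\mathrm e^{-\omega\tau}}\ \min_{h\in\{1,2,\dots\}}\frac{(E+W)\,\mathrm e^{h\omega\tau}+E-W}{h}\ }\tag{18}$$

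*and the linear law (6) attains it.*

## VI. Optimal Memory and Sampling Periods

To locate the minimum in (18), introduce

$$\rho_g=\frac{\kappa_g}{\kappa_{g+1}-\kappa_g}=\frac ED\,\frac{1+a^{-g}}{b}+\frac WD\sum_{i=1}^ga^{-i}.\tag{19}$$

The difference $\kappa_{g+1}/(g+1)-\kappa_g/g$ has the sign of $g-\rho_g$. This last quantity increases strictly with $g$, because

$$\rho_g-\rho_{g-1}=-\frac CD\,a^{-g}<a^{-g}<1.\tag{20}$$

As $\tau$ increases, $\rho_g$ decreases strictly from $\infty$ to $0$. There is thus a unique *critical period* $\tau_g$ at which $\rho_g=g$, and $\tau_1>\tau_2>\dots\to0$.

From now on, $h$ denotes the smallest integer with $\tau\ge\tau_h$. It is the unique optimal memory length, except at $\tau=\tau_h$, where $h+1$ is optimal too.

The function $\gamma^*$ is continuous in $\tau$. Away from the critical periods,

$$\frac{\mathrm d\ln(\gamma^*-W)}{\mathrm d(\omega\tau)}=\frac1b\left(\frac h{\rho_h}-1\right)>0.$$

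Finally, the equation $\rho_1=1$ reduces to $b^2=2E/D$, that is, to $a/b=k^*$. Thus $\tau_1$ is the threshold $\bar\tau$ in (4), and at this period the optimal law (6) is the one proposed in [1]. For shorter periods, $\gamma^*$ lies strictly below its value $\gamma_s$ at $\bar\tau$.

**Result 3.** *For the model (1), $\gamma^*$ increases strictly with the sampling period. A static gain is optimal among all control laws if and only if $\tau\ge\bar\tau$. At $\tau=\bar\tau$, we have $\gamma^*=\gamma_s$.*

The independence from the sampling period observed in [1] therefore doesn't extend to optimal laws. The benefit of fast sampling is nevertheless limited, since (18) gives

$$\lim_{\tau\to0}\gamma^*=W+\min_{s>0}\frac{D\mathrm e^s+C}{s}.\tag{21}$$

As $W\to0$, this tends to approximately $3.59E$. The same constant arises, from an optimization similar to (13), in the work of Goemans and Kleinberg on minimum latency tours [11].

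## VII. Partially Known Uncertainties

Result 1 also measures the value of knowing the level approximately. When $\tau$ is not critical, define $\sigma$ by the first equation below. When $h\ge2$, define $\theta$ by the second:

$$\sum_{i=1}^{h}\sigma^{-i}=\rho_h,\qquad \sum_{i=1}^{h-1}\theta^i=\rho_{h-1}.\tag{22}$$

The positive roots are unique. They satisfy $1<\sigma<a$ and $\theta>1$, because $\sum_{i=1}^ha^{-i}<\rho_h<h$ and $\rho_{h-1}>h-1$. These are the fastest geometric rates at which the increments in (15) can decay or grow while $g=h$ remains a maximizer. Let

$$\frac1\beta=\begin{cases}\dfrac{\ln a}{\ln\sigma}-1&\text{if }h=1,\\[2ex] \dfrac{\ln a}{\ln\sigma}+\dfrac{\ln a}{\ln\theta}&\text{if }h\ge2.\end{cases}\tag{23}$$

The following is proved in the Appendix.

**Result 4.** *Fix $\omega,\tau,E,W$ in the model (1), and let $\Lambda\to\infty$. At every critical period, including $\bar\tau$,*

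$$\gamma^*-\gamma(\Lambda)\sim(\gamma^*-W)\,\frac{\omega\tau}{2\ln\Lambda}.\tag{24}$$

*At every other period, $\gamma^*-\gamma(\Lambda)$ lies between two positive constant multiples of $\Lambda^{-\beta}$.*

Since $\gamma(\Lambda)$ is nondecreasing, it follows that $\gamma(\Lambda)<\gamma^*$ for every finite $\Lambda$. A linear law has the same sensitivity at all levels, so nonlinear laws are strictly better on every finite range.

## VIII. Other Sensors

The value (18) assumes that only the CP is measured, but the optimality of linear feedback doesn't. Keep the first two equations in (1). Let $d$ now range over any real normed space, with $w_t(d)$ linear and $|w_t(d)|\le W\|d\|$. Let $y_t$ be any finite vector that depends linearly on $d,u_0,\dots,u_{t-1}$. This covers separate position and velocity sensors, force sensors, latency, and errors with bounded rates of change.

Write $d'\sim_td$ when the two uncertainties give the same measurements up to time $t$ under zero commands. A law amounts to a family of maps $u_t(d)$ that are constant on these equivalence classes. Condition (10) becomes

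$$\sum_t\alpha_tu_t(d)=\Phi(d),\qquad \Phi(d)=-\sum_t\alpha_tw_t(d).$$

Suppose that $P(\ell)\le\gamma\ell$ for all $\ell>0$. Replacing $u_t(d)$ with $(u_t(d)-u_t(-d))/2$ preserves this condition and ensures $|u_t(d)+w_t(d)|\le\gamma\|d\|$. The function

$$Q_t(d)=\inf_{d'\sim_td}\big(\gamma\|d'\|-w_t(d')\big)$$

then satisfies $u_t(d)\le Q_t(d)$ and $|Q_t(d)|\le(\gamma+W)\|d\|$, and it is sublinear.

On the space of bounded sequences $(d_t)$ of uncertainties, the function $\sum_t\alpha_tQ_t(d_t)$ is sublinear. It dominates $\Phi$ on constant sequences. By the Hahn–Banach theorem, $\Phi$ has a linear extension $F$ dominated by this function everywhere.

Let $\alpha_tf_t(d)$ be the value of $F$ on the sequence equal to $d$ at index $t$ and to zero elsewhere. Then $f_t$ is linear and $f_t\le Q_t$. It has three further properties:

- If $d\sim_t0$, then $f_t(\pm d)\le0$, so $f_t(d)=0$. Hence $f_t$ can be computed linearly from the available measurements and past commands.
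- Taking $d'=\pm d$ in $Q_t(\pm d)$ gives $|f_t(d)+w_t(d)|\le\gamma\|d\|$.
- Domination gives $|\Phi(d)-\sum_{i<t}\alpha_if_i(d)|\le(\gamma+W)\|d\|a^{-t}$, so $f$ satisfies (10).

**Result 5.** *With any such sensors and uncertainties, a sensitivity guaranteed at all levels by some control law is also guaranteed by a linear, possibly time-varying, law.*

## IX. Numerical Values

Take the values used for Toro in [1]: $E=W=1$ cm and $\omega\approx3.2\ \mathrm s^{-1}$. Then $\rho_g=1/b$, so $h=\lceil1/b\rceil$. Formula (18) gives the following CoP error spans.

| Sampling period | Static gain [1] | Optimum $\gamma^*$ | Memory $h$ |
|---|---|---|---|
| $\bar\tau\approx216$ ms | 9 cm | 9 cm | 1 or 2 |
| 120 ms | 9 cm | 7.62 cm | 3 |
| 51 ms | 9 cm | 6.89 cm | 6 |
| 3 ms | 9 cm | 6.46 cm | 104 |
| $\tau\to0$ | 9 cm | $1+2\mathrm e\approx6.44$ cm | $h\tau\to1/\omega$ |

At $\tau=\bar\tau$, we have $a=2$ and $\gamma(\Lambda)=1+2\nu(\Lambda)$. Result 4 becomes

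$$\gamma(\Lambda)=9-\frac{4+o(1)}{\log_2\Lambda}.$$

For an explicit bound at $\Lambda=2^N$ with $N\ge1$, take $x_j=2j$ and $m_j=2^{j-1}$ for $1\le j\le N$. For $j>N$, take

$$x_j=2N+2-2^{N+1-j},\qquad m_j=2^N(1-2^{N-1-j}).$$

This is a scenario, because $2^i(x_j-x_i)$ is largest at $i=\min(j,N)-1$, where it equals $2m_j$. It has $x_\infty=2N+2$ and $\Sigma=N/2+5/6$, so

$$\gamma(2^N)\ge9-\frac{16}{3N+5}.$$

For $\Lambda=2$, this bound is exact. Indeed, (12) gives $x_\infty\le2m_j+4\cdot2^{-j}$ for every scenario and every $j\ge1$. Average these inequalities with weight $\frac14$ for $j=1$ and $\frac32\,2^{-j}$ for $j\ge2$:

$$x_\infty\le1+\frac{m_1}2+3\sum_{j\ge2}\mu_j\le3\Sigma.$$

Hence $\gamma(2)=7$ cm. Knowing the level within a factor of two saves exactly 2 cm, and knowing it within a factor of sixteen saves less than 1 cm.

## X. Discussion and Conclusion

For uncertainties of unknown size, the design of [1] cannot be improved at its threshold period. With Toro's nominal values, no combination of faster sampling, filtering and adaptation reduces the sensitivity by as much as 29%, and the filter (6) already recovers all that is available. Further progress within this model requires better hardware or prior knowledge of the size of the errors.

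These bounds concern the ratio between tracking error and uncertainty over a range of levels, transients included. They don't prescribe a foot size for one known level, and $\gamma(2)<\gamma^*$ shows that the distinction matters. The analysis is restricted to one axis of the linear model, without step adjustment or active use of angular momentum. The filter (6) has not been tested on a robot.

## Appendix

We prove Result 4. The constants in $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ depend only on $a,E,W$. For a scenario, write $X=x_\infty$ and define the loss $L=\nu^*\Sigma-X$, so that

$$1-\frac{X}{\nu^*\Sigma}=\frac{L}{X+L}.$$

By (14) and (18), the infimum of this quantity over scenarios is $(\gamma^*-\gamma(\Lambda))/(\gamma^*-W)$. Scenarios with $L>X$ give a value above $1/2$ and can be ignored. For the others, $X\ge\nu^*\Sigma/2\gtrsim1$, and it suffices to estimate the smallest possible $L/X$.

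### A. Lower bounds on the loss

By (12), the numbers

$$\lambda_j=\nu^*\mu_j-\frac{x_j-x_{j-h}}h\qquad(j\ge1)$$

are nonnegative, and their sum is $L$. Set $\lambda_j=0$ for $j\le0$. For all $j$ and all $g\ge1$, (12) gives

$$\frac{x_j-x_{j-g}}{\kappa_g}\le\frac{x_j-x_{j-h}}{\kappa_h}+\frac{\lambda_j}{\nu^*}.$$

Let $T_j=X-x_j$. For any integer $J$, summing over $j\le J$ and over $j>J$ gives respectively

$$\frac1{\kappa_g}\sum_{i=0}^{g-1}x_{J-i}\le\frac1{\kappa_h}\sum_{i=0}^{h-1}x_{J-i}+\frac L{\nu^*},\tag{25}$$

$$\frac1{\kappa_g}\sum_{i=0}^{g-1}T_{J-i}\le\frac1{\kappa_h}\sum_{i=0}^{h-1}T_{J-i}+\frac L{\nu^*}.\tag{26}$$

Letting the larger index tend to infinity in (12) also gives

$$T_j\le D\Lambda a^{-j}\qquad(j\in\mathbb Z).\tag{27}$$

*Critical periods.* Here $\kappa_{h+1}=(h+1)\nu^*$, and (26) with $g=h+1$ becomes

$$L\ge\frac1{h(h+1)}\sum_{i=0}^{h-1}(x_{J-i}-x_{J-h}).$$

Sum over $J=1,\dots,M$. The right side telescopes to $h(h+1)/2$ terms $x_j$ with $j>M-h$, so (27) gives

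$$ML\ge\tfrac12\left(X-D\Lambda a^{h-M}\right).$$

With $M=\lceil\log_a(\Lambda\ln\Lambda)\rceil$ and $X\gtrsim1$, we obtain $L/X\ge(1-o(1))/(2\log_a\Lambda)$, uniformly over scenarios.

*Other periods.* Now (26) with $g=h+1$ reads

$$T_{J-h}\le\frac1{\rho_h}\sum_{i=0}^{h-1}T_{J-i}+\frac{\kappa_{h+1}}{\nu^*}L.$$

Since $h/\rho_h>1$, there is a constant $K$ such that $T_j+KL$ satisfies this inequality without its last term. By (22), the sequence $\sigma^{-j}$ satisfies the same relation with equality. Backward induction from the indices $M,\dots,M+h-1$, where we use (27), gives for every integer $M$

$$T_j\lesssim(\Lambda a^{-M}+L)\,\sigma^{M-j}\qquad(j\le M).$$

We must have $L>0$, since otherwise $j=0$ and $M\to\infty$ would give $X\le0$. Take $M=\lceil\log_a(\Lambda/L)\rceil$ and $s=\ln\sigma/\ln a\in(0,1)$. Then

$$T_j\lesssim L\,(\Lambda/L)^s\,\sigma^{-j}.\tag{28}$$

This also holds for $j>M$, by (27) and $\sigma<a$.

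If $h=1$, take $j=0$ in (28). Since $X\gtrsim1$, this gives $L/X\gtrsim\Lambda^{-s/(1-s)}=\Lambda^{-\beta}$.

If $h\ge2$, then $L\ge\lambda_1\ge(\kappa_h-\kappa_1)\mu_1/h\gtrsim1$. Define

$$Y_J=\sum_{i=0}^{h-2}(1+\theta+\dots+\theta^i)\,x_{J-i}.$$

By (22), and by (25) with $g=h-1$,

$$Y_J-\theta Y_{J-1}=\sum_{i=0}^{h-2}x_{J-i}-\rho_{h-1}x_{J-h+1}\lesssim L.$$

Since $Y_0=0$, we obtain $Y_J\lesssim L\theta^J$ for $J\ge0$. The coefficients in $Y_J$ are positive, so $x_j\lesssim L\theta^J$ for some $j\in[J-h+2,J]$. With (28),

$$X=x_j+T_j\lesssim L\left(\theta^J+\Lambda^s\sigma^{-J}\right).$$

The choice $J=\lceil s\ln\Lambda/\ln(\theta\sigma)\rceil$ gives $L/X\gtrsim\Lambda^{-\beta}$.

### B. Matching scenarios

Let $h'=h+1$ at a critical period, and $h'=h$ otherwise. In both cases, let $\sigma\in(1,a)$ solve $\sum_{i=1}^{h'}\sigma^{-i}=\rho_{h'}$. If $h=1$, set $\theta=2$. We apply the construction of Section V to increments satisfying

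$$\sigma^{-1}\le\delta_{j+1}/\delta_j\le\theta.$$

The supremum in (15) is then attained with $h\le g\le h'$. To see this, note that $\Delta_j^{g+1}/\kappa_{g+1}-\Delta_j^g/\kappa_g$ has the sign of $\rho_g-\Delta_j^g/\delta_{j-g}$, and that

$$\sum_{i=1}^g\sigma^{-i}\le\frac{\Delta_j^g}{\delta_{j-g}}\le\sum_{i=1}^g\theta^i.$$

By (20), both sums have larger increments in $g$ than $\rho_g$ has. The left sum equals $\rho_g$ at $g=h'$, so it is at least $\rho_g$ for $g\ge h'$. When $h\ge2$, the right sum equals $\rho_g$ at $g=h-1$, so it is at most $\rho_g$ for $g<h$. This proves the claim.

Below, we omit the division by $m_1$, which doesn't affect $L/X$, and we use $\bar\mu_j\asymp\delta_j$.

*Non-critical periods.* We have $\nu^*\bar\mu_j=\Delta_j^h/h$, so

$$L\lesssim\delta_N+\sum_{j=2-h}^{0}\delta_j,$$

where the sum is empty for $h=1$.

If $h=1$, take $\delta_j=\sigma^{-j}$. Then $L/X\lesssim\sigma^{-N}$, and the range required in (16) is of order $(a/\sigma)^N$.

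If $h\ge2$, take $\delta_j=\min(\theta^j,\sigma^{N-j})$. Then $L\lesssim1$ and $X\ge\max_{1\le j\le N}\delta_j\gtrsim a^{\beta N}$, and the required range is of order $a^N$.

In both cases, the largest $N$ allowed by $\Lambda$ gives $L/X\lesssim\Lambda^{-\beta}$.

*Critical periods.* Take $\delta_j=\min(\theta^j,N,\sigma^{N-j})$. This equals $N$ on $[1,N]$, except for $O(\ln N)$ indices at each end. Hence $X\sim N^2$ and $\sum_{j\in\mathbb Z}\delta_j=X+O(1)$. The required range is of order $a^N$.

Now $\nu^*\bar\mu_j$ is the larger of the two means $\Delta^h_j/h$ and $\Delta_j^{h+1}/(h+1)$. For large $N$, it equals the first for $j\le J=\lfloor N/2\rfloor$, where the increments in the window are nondecreasing. It equals the second for $j>J$, where they are nonincreasing. Therefore

$$\nu^*\sum_{j\in\mathbb Z}\bar\mu_j=\sum_{j\in\mathbb Z}\delta_j+\frac1{h(h+1)}\sum_{j>J}\sum_{i=0}^{h-1}(\delta_{j-h}-\delta_{j-i})=X+\frac N2+O(1).$$

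Thus $L\le N/2+O(1)$. The largest allowed $N$ is $\log_a\Lambda+O(1)$, which gives $L/X\le(1+o(1))/(2\log_a\Lambda)$. Together with part A, this proves Result 4.
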